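# The Privacy Price of Word Order: Tight Bounds for Differentially Private Synthetic Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private text anonymization started with synthetic term frequency vectors and has since moved to rewritten texts. Both use large privacy budgets, but it has been unclear how large a budget is necessary and whether a text costs more than a vector.

We answer both questions for tasks based on n-grams. A mechanism receives one text of arbitrary length over $L\ge2$ words and releases another. Any two texts count as adjacent. Each fixed bounded linear score of the cyclically read n-grams of length $r\ge2$ must be preserved up to an error $\alpha$ with probability $0.95$. For all $L$ and $r$, and all $\alpha$ below an absolute constant, we prove that the optimal worst-case budget is, up to absolute constant factors,
$$\log\binom{L^r+n}{n},\qquad n=\lceil\alpha^{-2}\rceil+\min\{L^{r-1},\lceil\alpha^{-3}\rceil\}.$$
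A vector can always be released with $n=\lceil\alpha^{-2}\rceil$. When $L^{r-1}\ge\alpha^{-4}$, a vector costs $\Theta(\alpha^{-2}r\log L)$ and a text costs $\Theta(\alpha^{-3}r\log L)$. The gap arises because an accurate rewriting of a repetition-free text with far fewer than $\alpha^{-3}$ words must, with constant probability, quote almost all of its n-grams.

## 1 Introduction

An author who hands a document to an analyst also hands over evidence of who wrote it. The SynTF mechanism of Weggenmann and Kerschbaum [1] addresses this with differential privacy for whole documents. It samples words from the input, randomizes them, and releases their counts. The result can be fed to a classifier that the mechanism knows nothing about.

That work leaves two issues open. First, its privacy loss is large: about $25.4$ for each of 150 output words. Its argument that a large loss is necessary concerns the Exponential mechanism on a single word. Second, its output is not a text. Later mechanisms do produce texts, by substituting words [2] or by rewriting with a language model [3, 4]. For word substitution, the budget grows with the length of the document [3].

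One would like to know which of these costs belong to particular mechanisms and which belong to the problem. If tasks ignore word order, a text and a vector are interchangeable. This changes as soon as tasks look at pairs of consecutive words. A vector can hold any sample of n-grams, whereas the n-grams of a text have to overlap consistently. We determine the price of this constraint.

**Contributions.** We work with bounded linear tasks on n-grams of length $r\ge2$ and a sufficiently small error $\alpha$.

- In Section 3.2, we show that accuracy for each task separately forces a rewriting to reproduce almost the entire n-gram profile of a repetition-free text, up to a length of order $\alpha^{-3}$. This holds for all mechanisms, private or not.
- In Sections 3.3 and 3.4, we determine the optimal privacy budget for synthetic texts up to absolute constants, for every vocabulary size and n-gram length. The upper bounds use pure differential privacy. The lower bounds also hold for $(\epsilon,\delta)$-privacy with $\delta\le1/4$.
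- In Section 4, we draw three conclusions for large vocabularies. Texts cost a factor $\Theta(1/\alpha)$ more than vectors. The optimal budget grows linearly up to a length of order $r\alpha^{-3}$ and then stops growing. The cubic lower bound persists for tasks that tolerate synonyms, provided the vocabulary has enough well-separated words.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The symbols $c$, $C$, $\lesssim$ and $\asymp$ refer to absolute constants. Throughout, $0<\alpha\le\alpha_0$ for a sufficiently small absolute constant $\alpha_0$.

### 2.1 Text Classification with N-Grams

Let $V$ be a vocabulary of $L\ge2$ words, and let $r\ge2$. We write
$$D=L^r,\qquad N=L^{r-1},\qquad k=\lceil\alpha^{-2}\rceil .$$
A *text* is a nonempty finite sequence of words. We read texts cyclically, so a text with $T$ words has $T$ $r$-grams. At most $r-1$ of them wrap around its end.

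**Definition 2.1 (Profiles and tasks).** The *profile* $\theta(x)$ of a text $x$ is the empirical distribution of its $r$-grams. A *task* is a function $f:V^r\to[-1,1]$. Its *score* on $x$ is $\langle f,\theta(x)\rangle$.

Tasks include linear classifiers with bounded weights on n-gram frequencies, and average-pooled bounded features of windows of $r$ words.

The *de Bruijn graph* has the $(r-1)$-grams as vertices and the $r$-grams as edges from prefix to suffix. A distribution on $V^r$ is *stationary* if it is a circulation on this graph. This amounts to $N$ linear equations, and every profile satisfies them.

Conversely, every circulation decomposes into simple cycles. A stationary distribution is therefore a mixture of profiles of texts whose $(r-1)$-grams are distinct. Repeating these texts many times and concatenating them approximates the mixture arbitrarily well in $\ell_1$. A mechanism may thus output a stationary distribution, which is converted into a text by a fixed rule with additional error at most $\alpha$.

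We use the function $\Lambda(D,n)=\log\binom{D+n}{n}$. It is symmetric and increasing, and it satisfies
$$n\log(1+D/n)\le\Lambda(D,n)\le n\log\big(e(1+D/n)\big),\qquad \Lambda(D,Kn)\le K\Lambda(D,n)\tag{1}$$
for positive integers $K$. For integers $t\ge1$, we also have
$$\#\{z\in\mathbb Z^D:\|z\|_1\le t\}\le 2^t\binom{D+t}{t}\le\big(2e(1+D/t)\big)^t.\tag{2}$$
The outer inequality extends to real $t>0$ by monotonicity.

### 2.2 Differential Privacy

**Definition 2.2 (Differential privacy [5]).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if, for any two texts $x,x'$ and any set $Z$ of outputs,
$$\Pr[\mathcal M(x)\in Z]\le e^\epsilon\Pr[\mathcal M(x')\in Z]+\delta .$$
If $\delta=0$, we call it *$\epsilon$-private*.

**Definition 2.3 (Accuracy).** A mechanism with output $y$ is *$(\alpha,\beta)$-accurate* if, for every text $x$ and every task $f$,
$$\Pr\big[\,|\langle f,\theta(y)-\theta(x)\rangle|>\alpha\,\big]\le\beta .$$
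For a mechanism that outputs a vector in $\mathbb R^{V^r}$, that vector takes the place of $\theta(y)$.

The next two lemmas are standard. The second is a packing argument in the style of [6].

**Lemma 2.4 (Randomized response).** Suppose a randomized map takes values in a fixed finite set $\mathcal Y$ and has root mean square error at most $a$ for every text and task. Then some mechanism with outputs in $\mathcal Y$ is $\log(40|\mathcal Y|)$-private and $(7a,1/20)$-accurate.

*Proof.* Apply the map with probability $39/40$, and otherwise output a uniform element of $\mathcal Y$. Every output has probability between $1/(40|\mathcal Y|)$ and $1$. By Chebyshev's inequality, the failure probability is at most $1/49+1/40<1/20$. ∎

**Lemma 2.5 (Candidate lists).** Let $\mathcal X$ be a finite family of texts. Suppose each output determines a list of at most $Q$ members of $\mathcal X$, and each input $x\in\mathcal X$ is on the list of $\mathcal M(x)$ with probability at least $11/30$. If $\mathcal M$ is $(\epsilon,1/4)$-private, then $\epsilon\ge\log(|\mathcal X|/Q)-3$.

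*Proof.* Fix a text $x_0$. By privacy, each $x\in\mathcal X$ is on the list of $\mathcal M(x_0)$ with probability at least $\frac7{60}e^{-\epsilon}$. These probabilities sum to at most $Q$. ∎

## 3 Synthetic Texts

We first state the problem and its solution. We then explain the obstacle that word order creates, give the mechanisms, and prove that they are optimal.

### 3.1 Usage Scenario

An author privatizes one document locally. The analyst chooses a task independently of the mechanism's randomness, for example by training a classifier on other documents, and applies it to the output.

Let $\epsilon_{\rm text}$ be the infimum of $\epsilon$ over all $\epsilon$-private, $(\alpha,1/20)$-accurate mechanisms that output a text. Define $\epsilon_{\rm vec}$ in the same way for mechanisms that output a vector. Neither the input length nor the output length is restricted.

**Attacker model.** The attacker knows the mechanism and sees its output. She tries to narrow a family of possible originals down to a short list. Our lower bounds construct such lists.

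**Theorem 3.1 (Optimal budget for synthetic texts).** Put
$$B(L,r,\alpha)=\Lambda\big(L^r,\ \lceil\alpha^{-2}\rceil+\min\{L^{r-1},\lceil\alpha^{-3}\rceil\}\big).$$
For all $L\ge2$, $r\ge2$ and $0<\alpha\le\alpha_0$,
$$c\,B(L,r,\alpha)\le\epsilon_{\rm text}\le C\,B(L,r,\alpha).$$
The lower bound holds even for mechanisms that are only $(\epsilon,1/4)$-private and $(\alpha,1/10)$-accurate.

By (1), changing $\alpha$ by a constant factor changes $B$ by at most a constant factor. For the upper bound, it therefore suffices by Lemma 2.4 to find a map with root mean square error $O(\alpha)$ and $\log|\mathcal Y|\lesssim B$.

### 3.2 Why an Accurate Text Must Quote

Accuracy for each task controls the errors of groups of $r$-grams in the Euclidean norm. We write $\theta=\theta(x)$, and $\hat\theta$ for the output profile or vector.

**Lemma 3.2 (Random tasks).** Fix an input $x$ and disjoint sets $I_1,\dots,I_m\subseteq V^r$. Put $v_j=\hat\theta(I_j)-\theta(I_j)$. An $(\alpha,\beta)$-accurate mechanism has $\|v\|_2\le2\alpha$ with probability at least $1-16\beta/3$.

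*Proof.* Draw independent uniform signs $\sigma_j$ and use the task $\sum_j\sigma_j1_{I_j}$. Its error is $\langle\sigma,v\rangle$. This has second moment $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. By the Paley–Zygmund inequality, its absolute value exceeds $\|v\|_2/2$ with probability at least $3/16$ whenever $v\ne0$. Hence $\frac3{16}\Pr[\|v\|_2>2\alpha]\le\beta$. ∎

Let $1\le s\le r-1$. We call a text $x$ with $T$ words *$s$-repetition-free* if either

1. its $T$ cyclic $s$-grams are distinct, or
2. $T\ge r/\alpha$ and its $T-s+1$ non-wrapping $s$-grams are distinct.

**Theorem 3.3 (Forced quotation).** Let $x$ be an $s$-repetition-free text with $T$ words, and put $J=r-s$. The text $y$ produced by any $(\alpha,\beta)$-accurate mechanism satisfies
$$\|\theta(y)-\theta(x)\|_1\le 6\alpha\,(T/J)^{1/3}+7\alpha$$
with probability at least $1-19\beta/3$.

*Proof.* Put $T'=T$ in case 1, where indices are taken modulo $T$. Put $T'=T-r+1$ in case 2. The $r$-grams $g_1,\dots,g_{T'}$ that start at the first $T'$ positions of $x$ are distinct. Let $F$ be the set of all other $r$-grams, which we call *foreign*. Then
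$$\theta(F)\le\alpha,\qquad \theta(g_t)\ge1/T,\qquad \sum_t\big(\theta(g_t)-1/T\big)\le\alpha .$$
The task $1_F$ gives $\hat\theta(F)\le2\alpha$ with probability at least $1-\beta$.

*The weights $u_t=\hat\theta(g_t)$ vary slowly.* Suppose $y$ has $g_t$ at position $i$ and $g_{t'}$ at position $i+j$, where $1\le j\le J$. The $s$-gram of $y$ at $i+j$ lies in both windows. It therefore occurs in $x$ at both $t+j$ and $t'$, which forces $t'=t+j$. Thus $y$ agrees with $x$ on the union of the two windows, and it has $g_{t+1}$ at position $i+1$.

Call a position of $y$ an *exit* if it carries some $g_t$ and the next position does not carry $g_{t+1}$. Define an *entry* analogously, using the previous position. We have just shown that each exit is followed by $J$ foreign positions. So there are at most $|y|\hat\theta(F)/J$ exits, and equally many entries. The counts of $g_t$ and $g_{t+1}$ in $y$ differ by the number of exits at $g_t$ minus the number of entries at $g_{t+1}$. Hence
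$$\sum_{t<T'}|u_t-u_{t+1}|\le 2\hat\theta(F)/J\le4\alpha/J.\tag{3}$$

*Their local averages are correct.* Split $g_1,\dots,g_{T'}$ into at most $m$ intervals $I$, each of length at most $\lceil T'/m\rceil$. By Lemma 3.2 and the Cauchy–Schwarz inequality,
$$\sum_I|\hat\theta(I)-\theta(I)|\le2\alpha\sqrt m$$
with probability at least $1-16\beta/3$.

Within $I$, the total deviation of the $u_t$ from their mean is at most $|I|-1\le T/m$ times their variation on $I$. Together with (3), this gives
$$\sum_t|u_t-1/T|\le\frac{4\alpha T}{mJ}+2\alpha\sqrt m+\alpha .$$
Replacing $1/T$ by $\theta(g_t)$ adds at most $\alpha$, and the foreign $r$-grams add at most $3\alpha$. Now take $m=\lceil(T/J)^{2/3}\rceil$. ∎

When $T\ll J\alpha^{-3}$, almost all $r$-grams of $x$ thus appear in $y$ with almost their original frequencies. This preserves every bounded linear $r$-gram statistic of style, including one that the attacker chooses after seeing $y$.

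### 3.3 The Passage Sampling Mechanism

The proof above suggests a mechanism. A text can afford one seam per $r/\alpha$ words, and it needs $\alpha^{-2}$ independent samples. We therefore keep the sampling idea of SynTF but sample whole passages.

> **Algorithm 1: Passage Sampling**
> **Input:** a text $x$. Put $\ell=\lceil r/\alpha\rceil$.
> 1. Draw $k$ independent uniform positions of $x$.
> 2. Copy $\ell$ words from each position onward, reading cyclically.
> 3. Concatenate the $k$ passages to form $y$.
> 4. With probability $1/40$, replace $y$ by a uniform element of $V^{k\ell}$.
>
> **Result:** the text $y$.

**Proposition 3.4.** Algorithm 1 is $O(\alpha^{-3}r\log L)$-private and $(21\alpha,1/20)$-accurate.

*Proof.* Consider $y$ before step 4. The average of $f$ over the $r$-grams inside one passage lies in $[-1,1]$ and has mean $\langle f,\theta(x)\rangle$. The average over the $k$ passages therefore has standard deviation at most $\alpha$. At most an $\alpha$ fraction of the $r$-grams cross a seam, and they change the score by at most $2\alpha$. Step 4 is the construction of Lemma 2.4, with $a=3\alpha$. ∎

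If $N\ge\alpha^{-4}$, then $B\asymp\alpha^{-3}r\log L$ by (1). This proves the upper bound of Theorem 3.1 in that range.

### 3.4 Differential Privacy Results

#### 3.4.1 An Alternative Mechanism for Small Vocabularies

When there are few stationarity equations, we can sparsify the profile while keeping all of them exactly. We use the random walk of Lovett and Meka [7], with a covariance bound in the spirit of Bansal [8].

**Lemma 3.5 (Pinning).** Let $H\subseteq\mathbb R^M$ be a subspace of dimension $d$, and let $1\le t\le d$. Suppose each coordinate of $p\in\mathbb R^M$ lies in a given closed interval of length at most $q$. Then there is a random $\xi\in H$ with mean zero such that:

- all coordinates of $p+\xi$ stay in their intervals;
- some $t$ coordinates, linearly independent as functionals on $H$, lie at endpoints;
- $\mathbb E\langle f,\xi\rangle^2\le M^2q^2/(d-t+1)$ for all $f\in[-1,1]^M$.

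*Proof.* Run standard Brownian motion in $H$, starting from $p$. Whenever a coordinate that is not constant on the current subspace reaches an endpoint, *pin* it, that is, restrict the motion to directions that leave it fixed. Each pin lowers the dimension by one. Stop at the time $\tau$ of the $t$-th pin.

The displacement $\xi$ is a bounded martingale. Before $\tau$, the subspace has dimension at least $d-t+1$, so
$$(d-t+1)\,\mathbb E\tau\le\mathbb E\|\xi\|_2^2\le Mq^2 .$$
Finally, $\mathbb E\langle f,\xi\rangle^2\le\|f\|_2^2\,\mathbb E\tau\le M\,\mathbb E\tau$. ∎

**Lemma 3.6 (Rounding under linear constraints).** Let $\mathcal P$ be the set of nonnegative solutions in $\mathbb R^E$ of at most $n$ linear equations, one of which is $\sum_ip_i=1$. There is a set $\mathcal Y\subseteq\mathcal P$ with $\log|\mathcal Y|\lesssim\Lambda(E,n)$ such that every $p\in\mathcal P$ has a random rounding $\hat p\in\mathcal Y$ with
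$$\mathbb E\hat p=p,\qquad \mathbb E\langle f,\hat p-p\rangle^2\le68/n\quad\text{for all }f\in[-1,1]^E .$$

*Proof.* We apply Lemma 3.5 repeatedly, always in directions that preserve the equations. The steps are martingale differences, so their variances add.

*Stage 1: reduce the support.* Suppose the support has size $M\ge16n$, and put $q=8/M$. At least $7M/8$ coordinates lie in $(0,q)$. The admissible directions supported on them have dimension at least $13M/16$. Apply Lemma 3.5 to these coordinates, with the intervals $[0,q]$ and $t=\lceil M/4\rceil$. The variance is at most $128/M$.

At most $M/8$ coordinates can equal $q$, so at least $M/8$ become zero. Repeat until the support has size below $16n$. The variances form a geometric series with sum at most $64/n$.

*Stage 2: quantize.* Fix the resulting support $S$, of size $M\le\min\{16n,E\}$. Let $H$ consist of the admissible directions supported on $S$ that vanish on all coordinates pinned during this stage.

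While $d=\dim H>0$, put $b=\lceil M/d\rceil$ and $q=1/(4nb)$. Apply Lemma 3.5 with $t=\lceil d/2\rceil$, using intervals between consecutive nonnegative multiples of $q$. The variance is at most $2M^2q^2/d\le d/(8n^2)$. Since $d$ at least halves each time, the total is at most $4/n$.

*Counting the outcomes.* At the end $H=\{0\}$, so $\hat p$ is determined by $S$ and the pinned values. There are at most $\binom{E+16n}{16n}\le e^{16\Lambda(E,n)}$ choices of $S$, and at most $2^M$ choices of pinned coordinates.

Each pinned value has the form $z/(4nb)$ with integers $z\ge0$ and $b\ge1$. The pin that lowers the dimension from $i$ to $i-1$ has $b\le2M/i$. Summing over the pins gives $\sum\log b\le2M$. The pinned values sum to at most one, so concavity gives
$$\sum\log(1+z)\le2M+M\log(1+4n/M).$$
Both sums are $O(\Lambda(E,n))$ by (1). Finally, there are at most $e^{2A}(\pi^2/6)^j$ tuples of $j$ positive integers with product at most $e^A$, as one sees by weighting each tuple by the inverse square of its product. Apply this to the at most $2M$ integers $b$ and $1+z$. ∎

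Apply Lemma 3.6 to the stationary distributions, with $E=D$ and $n=N+1+k$. The error is $O(\alpha)$, and $\log|\mathcal Y|\lesssim\Lambda(D,N+k)$. This proves the upper bound of Theorem 3.1 when $N\le\alpha^{-3}$.

#### 3.4.2 The Intermediate Range

For $\alpha^{-3}<N<\alpha^{-4}$, we combine the two mechanisms. We cut passages at shared phrases, so that a seam damages fewer $r$-grams and the passages can be shorter. Choosing cut points by their content is an idea from document fingerprinting [9].

**Proposition 3.7.** If $\alpha^{-3}<N<\alpha^{-4}$, there is a randomized map into a set $\mathcal Y$ of stationary distributions, with root mean square error $O(\alpha)$ and
$$\log|\mathcal Y|\lesssim\alpha^{-3}\log(\alpha^3D).$$

*Proof.* Put $R=r-1$, $u=1+\log_L(\alpha^3N)$ and $\ell=\lceil u/\alpha\rceil$. Both $R$ and $u$ are $O(\log(1/\alpha))$. For small $\alpha$, therefore,
$$R^2+2R\le\ell\le\sqrt N,\qquad (R/\ell)\log\ell\le1/4 .$$
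Write $\theta(x)$ as a mixture of profiles of cycles with distinct $R$-grams. Split every cycle with at least $2\ell$ words into *blocks* of between $\ell$ and $2\ell$ words.

*Blocks contain many phrases.* Read the first $\ell$ words of a block as a cyclic text. Let $H_s$ be the entropy of its empirical $s$-gram distribution. Its non-wrapping $R$-grams are distinct, so the collision probability of its $R$-grams is at most $(\ell+2R+R^2)/\ell^2\le2/\ell$. Hence $H_R\ge\log(\ell/2)$. Block entropies of a stationary sequence are concave in $s$, so $H_s\ge(s/R)\log(\ell/2)$ for $s\le R$.

Let $\nu_s$ be the number of distinct $s$-grams inside the block. Conditioning on whether an $s$-gram wraps gives
$$H_s\le\log2+\log\nu_s+(R/\ell)\log\ell\le1+\log\nu_s .$$
Since $\ell^{1/R}\le\sqrt L$, we obtain
$$\nu_{R-j}\ge\ell L^{-j/2}/6\qquad(0\le j<R).\tag{4}$$

*Hubs.* For each $0\le j<R$, draw $\lceil k2^{-j/4}\rceil$ independent uniform phrases of length $R-j$. Call them *hubs of level $j$*. The empty phrase is the hub of level $R$. There are at most $7k$ hubs in total.

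We have $k\ell\ge NL^{-u}$. By (4), a given block therefore contains no hub of level $j<R$ with probability at most
$$\exp\Big(-\frac{k2^{-j/4}\,\ell L^{j/2}}{6N}\Big)\le\exp\big(-L^{j/4-u}/6\big).$$
Summing over $j$ shows that the lowest level present in a block has expectation $O(u)$. Cut each block just after a hub of its lowest level, or at its end if that level is $R$.

*Pieces.* An *open piece* consists of a start hub, an end hub, and a body of between $1$ and $4\ell$ words that ends with the end hub. A *closed piece* is a cyclic text with fewer than $2\ell$ words. The logarithm of the number of possible pieces is $O(\ell\log L)$.

Our cuts divide the mixture into pieces. Let $p_a$ be the fraction of word positions that belong to piece $a$, and let $|a|$ be the length of its body. At every hub, the flows $p_a/|a|$ of the open pieces balance. Thus $p$ is a probability vector satisfying at most $7k$ further linear equations, which depend only on the hubs.

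Conversely, any probability vector $p'$ that satisfies these equations yields a stationary distribution $\theta'$. To obtain it, decompose the flow into closed walks and concatenate the bodies along each walk. Every body is then preceded by its start hub. If that hub has level $j$, the piece itself determines all $r$-grams that end in its body, except at most the first $j$.

Let $\iota_a=\min\{j,|a|\}/|a|$ for such a piece, and $\iota_a=0$ for a closed piece. For a task $f$, let $\phi_a\in[-1,1]$ be the sum of $f$ over the remaining $r$-grams of the piece, divided by its length. Then
$$|\langle f,\theta'\rangle-\langle\phi,p'\rangle|\le\langle\iota,p'\rangle .\tag{5}$$
The same inequality holds for $\theta(x)$ and $p$.

There is at most one cut per $\ell$ words on average. So $\langle\iota,p\rangle$ has expectation $O(u/\ell)=O(\alpha)$ over the hubs. Fix hubs that attain this bound for the given input.

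*Rounding.* Apply Lemma 3.6 to $p$ with $n=8k$, and output the distribution $\hat\theta$ obtained from $\hat p$. By (5),
$$|\langle f,\hat\theta-\theta(x)\rangle|\le|\langle\phi,\hat p-p\rangle|+|\langle\iota,\hat p-p\rangle|+2\langle\iota,p\rangle ,$$
which has root mean square $O(\alpha)$. The output is determined by the hubs and by $\hat p$. Counting all choices of both gives
$$\log|\mathcal Y|\lesssim kR\log L+k\ell\log L\lesssim\alpha^{-3}u\log L=\alpha^{-3}\log(\alpha^3D).\qquad∎$$

By (1), this is $O(B)$. The upper bound of Theorem 3.1 is now proved in all ranges.

#### 3.4.3 Tight Worst-Case Bounds

In this subsection, mechanisms are $(\epsilon,1/4)$-private and $(\alpha,1/10)$-accurate. The conclusions of Lemma 3.2 and Theorem 3.3 then hold with probability at least $11/30$, as Lemma 2.5 requires.

We use the theorem of van Aardenne-Ehrenfest and de Bruijn [10]: exactly $(L!)^{L^{s-1}}$ sequences of length $L^s$, read cyclically from a marked start, contain every $s$-gram once.

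**Proposition 3.8 (Repetition-free texts).** Let $c_1=2400^{-3}$ and $1\le s\le r-1$. Suppose that
$$T\le\min\{L^s,\ c_1\alpha^{-3}(r-s)\},$$
and that $s=1$ or $T\ge r/\alpha$. Then every mechanism that outputs texts has $\epsilon\ge\frac18T\log L-C$, even if its inputs are restricted to texts with $T$ words.

*Proof.* Let $\mathcal X$ consist of the texts with $T$ words whose non-wrapping $s$-grams are distinct. They are all $s$-repetition-free. Every sequence counted in [10] is covered by $\lceil L^s/T\rceil\le2L^s/T$ windows at fixed positions, each belonging to $\mathcal X$. Since $L!\ge L^{L/2}$, it follows that $|\mathcal X|\ge L^{T/4}$.

Given an output $y$, list the texts in $\mathcal X$ that satisfy the inequality of Theorem 3.3. Fix a listed text $x$, with $r$-grams $g_t$ and foreign set $F$ as in that proof. Any listed text $x'$ has
$$\theta(x')(F)\le8\alpha+6\alpha\big(T/(r-s)\big)^{1/3}\le1/200 .$$

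To describe $x'$, first give one position at which it carries some $g_t$, together with $t$. Then give its foreign positions and the last word of the $r$-gram at each of them. This determines $x'$ word by word, because an $r$-gram $g_t$ is determined by its first $s$ words. With $h$ the binary entropy function, the list has size at most
$$T^2e^{Th(1/200)}L^{T/200}\le T^2L^{T/16}\le CL^{T/8}.$$
Apply Lemma 2.5. ∎

**Proposition 3.9 (Small vocabularies).** Let $c_2=10^{-8}$. If $N\le c_2k$, then $\epsilon\ge c\Lambda(D,k)-C$, even for mechanisms that output vectors.

*Proof.* We use finite families of stationary distributions, each represented by a text whose profile is within $\alpha/2$ of it in $\ell_1$. List the members within Euclidean distance $5\alpha/2$ of the output. Lemma 3.2 shows that the input is listed with probability at least $11/30$. Any two listed members are within distance $5\alpha$.

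Write $r$-grams as $awb$, with $a,b\in V$ and $w\in V^{r-2}$. Put $c_3=10^{-6}$.

*Case $D\le c_3k$.* Split $V$ into pairs, leaving out at most one word. For each $w$ and each choice of pairs $\{a,a'\}$ and $\{b,b'\}$, form the signed circulation
$$1_{awb}+1_{a'wb'}-1_{awb'}-1_{a'wb}.$$
This gives $D'\ge D/9$ vectors $v_j$ with disjoint supports. Put $M=\lfloor1/(8\alpha\sqrt D)\rfloor$, so that $M\ge64$. Our family is
$$\theta_z=\frac1D\Big(\mathbf 1+\frac1M\sum_jz_jv_j\Big),\qquad z\in\{1,\dots,M\}^{D'} .$$
Two listed members satisfy $\|z-z'\|_1\le\|z-z'\|_2^2\le(5\alpha MD/2)^2\le D'$. By (2), a list has at most $8^{D'}$ members. Thus $\epsilon\ge\frac12D'\log M-3$, and $D'\log M\gtrsim\Lambda(D,k)$ by (1).

*Case $D>c_3k$.* Put $\Delta=\lfloor c_3k/(8N)\rfloor\ge1$ and $n=N\Delta$. Then $n\asymp k$ and $\rho:=L/\Delta=D/n\ge8$.

For each $w$, choose a $\Delta$-regular bipartite multigraph between the vertices $aw$ and the vertices $wb$. Every vertex of the de Bruijn graph then has in-degree and out-degree $\Delta$. Dividing the edge multiplicities by $n$ gives a stationary distribution.

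Each such multigraph is the sum of at most $(\Delta!)^L$ ordered $\Delta$-tuples of permutations. The family therefore has size at least
$$\big((L!)^\Delta/(\Delta!)^L\big)^{L^{r-2}}\ge(\rho/e)^n .$$
The integer multiplicity vectors of two listed members have $\ell_1$ distance at most $(5\alpha n)^2\le n/100$. By (2), a list has size at most
$$\big(2e(1+100\rho)\big)^{n/100}\le(\rho/e)^{n/2}.$$
Thus $\epsilon\ge\frac n2\log(\rho/e)-3$, and (1) gives the claim. ∎

*Proof of the lower bound in Theorem 3.1.* Since $B\ge\log k$ and $\alpha_0$ is small, additive constants can be absorbed. If $N\le c_2k$, then $B\lesssim\Lambda(D,k)$ and Proposition 3.9 applies.

Otherwise, put $A=\lfloor c_1\alpha^{-3}\rfloor$ and $n_1=\min\{N,A\}$. Then (1) gives $B\lesssim n_1\log(D/n_1)$. We apply Proposition 3.8 in one of two ways.

- If $N\le A$, take $s=r-1$ and $T=N$. Here $r\le1+\log_2A$ and $N>c_2k$, so $T\ge r/\alpha$. Moreover, $T\log L=n_1\log(D/n_1)$.
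- If $N>A$, put $s_0=\lceil\log_LA\rceil$ and $J_0=r-s_0\ge1$. Take $J=\lceil J_0/2\rceil$, $s=r-J$ and $T=AJ$. Then $L^s\ge A2^{\lfloor J_0/2\rfloor}\ge T$. Also $r\le J(3+\log_2A)$, so $T\ge r/\alpha$. Finally, $D/A<L^{J_0+1}$ gives $T\log L\ge\frac14A\log(D/A)$.

In both cases, $\epsilon\ge cB-C$. ∎

## 4 Discussion of Results

### 4.1 Comparison with Synthetic Vectors

**Corollary 4.1 (The price of word order).** We always have $\epsilon_{\rm vec}\lesssim\Lambda(D,k)$. If $N\le c_2k$, then $\epsilon_{\rm text}\asymp\epsilon_{\rm vec}$. If $N\ge\alpha^{-4}$, then
$$\epsilon_{\rm vec}\asymp\alpha^{-2}r\log L,\qquad\epsilon_{\rm text}\asymp\alpha^{-3}r\log L .$$

*Proof.* For the first claim, sample $k$ $r$-grams, output their empirical distribution, and apply Lemma 2.4. The second claim follows from Proposition 3.9 and Theorem 3.1. It remains to bound $\epsilon_{\rm vec}$ from below when $N\ge\alpha^{-4}$.

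There are at least $D/r$ classes of $r$-grams under rotation, and the uniform distribution on each is stationary. Put $t=\lfloor10^{-6}k\rfloor$, and consider the equal-weight mixtures of multisets of $t$ classes. There are at least $(D/(rt))^t\ge D^{t/3}$ of them.

Form lists as in Proposition 3.9, applying Lemma 3.2 to the rotation classes. The count vectors of two listed multisets have $\ell_1$ distance at most $(5\alpha t)^2\le t/100$. By (2), a list has at most $D^{t/6}$ members. Apply Lemma 2.5. ∎

The table shows the four regimes, up to absolute constants.

| Range | Optimal budget for a text | Sufficient for a vector |
|---|---|---|
| $L^r\le\alpha^{-2}$ | $L^r\log(1+\alpha^{-2}L^{-r})$ | the same |
| $L^{r-1}\le\alpha^{-2}\le L^r$ | $\alpha^{-2}\log(1+\alpha^2L^r)$ | the same |
| $\alpha^{-2}\le L^{r-1}\le\alpha^{-3}$ | $L^{r-1}\log L$ | $\alpha^{-2}\log(\alpha^2L^r)$ |
| $\alpha^{-3}\le L^{r-1}$ | $\alpha^{-3}\log(\alpha^3L^r)$ | $\alpha^{-2}\log(\alpha^2L^r)$ |

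The third row contains a plateau. For errors between $N^{-1/2}$ and $N^{-1/3}$, accepting a larger error saves only a constant factor of the budget.

### 4.2 Impact of Document Length

**Corollary 4.2.** Suppose $L\ge r\alpha^{-3}$, and restrict the inputs to texts with at most $T$ words. Then the optimal budget for releasing a text is
$$\Theta\big(\min\{T,r\alpha^{-3}\}\log L\big).$$

*Proof.* For the upper bound, use Algorithm 1 with $\alpha/21$ in place of $\alpha$, or apply Lemma 2.4 to the identity map on the at most $2L^T$ inputs. For the lower bound, use Proposition 3.8 with $s=1$ and length $\min\{T,\lfloor c_1\alpha^{-3}(r-1)\rfloor\}$. The additive constant is absorbed because $\log L\ge3\log(1/\alpha)$. ∎

In this setting, no rewriting method avoids the linear growth criticized in [3] until the length reaches the order of $r\alpha^{-3}$.

### 4.3 Impact of Synonyms

SynTF relies on tasks that treat similar words similarly. To model this, let $V$ carry a metric $\operatorname{dist}$ of diameter at most one. Call a task *smooth* if
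$$|f(g)-f(g')|\le\max_i\operatorname{dist}(g_i,g'_i).$$

**Corollary 4.3.** Suppose $V$ has an $\alpha/2$-net of size $L_+\ge2$, and contains $L_-\ge2$ words at mutual distance at least $\tau\ge4\alpha/\alpha_0$. Then the optimal budget for releasing a text that is $(\alpha,1/20)$-accurate for smooth tasks lies between $cB(L_-,r,4\alpha/\tau)$ and $CB(L_+,r,\alpha)$.

*Proof.* For the upper bound, move each word to the net and apply Theorem 3.1 with error $\alpha/2$.

For the lower bound, let $W$ be the separated set and restrict to inputs over $W$. Obtain $y'$ from the output $y$ by moving each word to a nearest word of $W$. The task $f_0(g)=\max_i\operatorname{dist}(g_i,W)$ is smooth and vanishes on the input. Hence $\langle f_0,\theta(y)\rangle\le\alpha$ with probability at least $19/20$. On this event, passing from $y$ to $y'$ changes every smooth score by at most $\alpha$.

For any task $f$ on $W^r$, the function $\tau f/2$ extends to a smooth task by Lipschitz extension and clipping. So $y'$ is $(4\alpha/\tau,1/10)$-accurate for all tasks over $W$, and Theorem 3.1 applies. ∎

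In particular, if $L_-^{r-1}\ge(\tau/\alpha)^4$, the budget is still $\Omega\big((\tau/\alpha)^3r\log L_-\big)$.

## 5 Related Work

**Text anonymization.** SynTF [1] introduced the setting of document-level privacy with outputs that replace the original features. It also supplies the sampling principle behind Algorithm 1. Other work relaxes adjacency through metrics on words or bags of words [2, 11, 12], rewrites documents with language models [3, 4], or studies how to divide a fixed budget among the parts of a text [13]. To our knowledge, no tight bound over all text-producing mechanisms was known, nor any separation of their optimal budget from that of vector-producing mechanisms.

**Private sampling.** Park, Asoodeh and Lee [14] found the minimax locally private sampler for one draw under $f$-divergences. Takakura, Liew and Hasegawa [15] treat Wasserstein utility. Lee, Ghoukasian and Asoodeh [16] treat several independent draws. These works measure the quality of a sampling distribution. We measure the scores of one released object, whose parts must fit together as a sequence.

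**Sketching and rounding.** Gopalan et al. [17] study the communication needed to estimate expectations of bounded functions. They prove an $\alpha^{-2}$ law for one-way protocols on hard functions, which is the closest counterpart of the vector bound in Corollary 4.1. We regard that bound as a baseline. Their receiver may decode arbitrarily, so the cubic law does not arise there.

Degree-preserving graph sparsification [18] and the rounding methods of [7, 8] are the closest precedents for Lemma 3.6. The additional feature of that lemma is its bound on the number of possible outputs. The reconstruction of strings from their n-grams, which underlies the counting in Proposition 3.8, was studied by Ukkonen [19].

## 6 Conclusion

We have determined, up to absolute constants, the privacy budget needed to replace a document by a text that preserves each bounded linear n-gram score to a small error. For large vocabularies, passage sampling is optimal, and requiring a text raises the dependence on the error from $\alpha^{-2}$ to $\alpha^{-3}$. The decision in SynTF to release vectors therefore has a provable advantage once tasks depend on word order.

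The bounds concern worst-case texts and tasks, and we have not optimized their constants. The lower bounds apply to fluent rewritings as well, but our mechanisms do not guarantee fluency. The optimal budgets are large, so a strong anonymity guarantee for individual texts requires a narrower class of tasks or assumptions about the texts. For smooth tasks on an arbitrary vocabulary metric, closing the gap in Corollary 4.3 remains open.

## References

1. B. Weggenmann and F. Kerschbaum. SynTF: Synthetic and differentially private term frequency vectors for privacy-preserving text mining. SIGIR 2018.
2. O. Feyisetan, B. Balle, T. Drake and T. Diethe. Privacy- and utility-preserving textual analysis via calibrated multivariate perturbations. WSDM 2020.
3. J. Mattern, B. Weggenmann and F. Kerschbaum. The limits of word level differential privacy. Findings of NAACL 2022.
4. T. Igamberdiev and I. Habernal. DP-BART for privatized text rewriting under local differential privacy. Findings of ACL 2023.
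5. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
6. M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.
7. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS 2012.
8. N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019.
9. S. Schleimer, D. Wilkerson and A. Aiken. Winnowing: Local algorithms for document fingerprinting. SIGMOD 2003.
10. T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin* 28, 1951.
11. N. Fernandes, M. Dras and A. McIver. Generalised differential privacy for text document processing. POST 2019.
12. J. Imola, A. Roy Chowdhury and K. Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. CCS 2024.
13. S. Meisenbacher, A. Kleinert and F. Matthes. A systematic exploration of text decomposition and budget distribution in differentially private text obfuscation. arXiv:2605.01065, 2026.
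14. H.-Y. Park, S. Asoodeh and S.-H. Lee. Exactly minimax-optimal locally differentially private sampling. NeurIPS 2024.
15. S. Takakura, S. P. Liew and S. Hasegawa. Differentially private sampling from distributions via Wasserstein projection. arXiv:2605.10015, 2026.
16. B. Lee, H. Ghoukasian and S. Asoodeh. Locally private multi-sampling. arXiv:2612.22436, 2026.
17. P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
18. T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS 2018.
19. E. Ukkonen. Approximate string-matching with q-grams and maximal matches. *Theoretical Computer Science* 92, 1992.
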